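# Exact Budgets for Crowdsourcing with Unknown Worker Reliabilities Through Spatially Coupled Task Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Training labels are often bought from anonymous workers, each of whom answers a limited number of questions with unknown reliability. The number of answers per task needed for a given accuracy was known up to constant factors for the least favorable crowd, and the exact error exponent was known when reliabilities can be estimated accurately. We determine the optimal budget in the one-coin Dawid–Skene model for any number of questions per worker and any crowd with error rates bounded away from 0 and 1. The answer is a one-dimensional maximization. It involves a Rényi divergence of order 1/2 for non-adaptive assignment and a Kullback–Leibler divergence for adaptive assignment. Both formulas are always correct up to constants, and they are asymptotically exact whenever the target accuracy costs much more than a constant accuracy. The lower bounds cover all assignments. The upper bounds use a spatially coupled assignment and need no prior knowledge of the crowd. As a consequence we find the exact constants in the minimax problem of Karger, Oh and Shah for crowds of low quality, where adaptivity saves a factor of exactly four.

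KEY WORDS: Adaptive sampling; Crowdsourcing; Dawid–Skene model; Minimax rates; Rényi divergence; Spatial coupling.

## 1 Introduction

Supervised learning depends on labeled data, and much of this data comes from crowds. Image annotation, content moderation and the comparison of model outputs are common examples. Individual answers are noisy, so each task is given to several workers and their answers are combined. Since every answer is paid for, the basic question is how many answers per task a given accuracy requires.

The standard model is due to Dawid and Skene (1979). If the reliabilities of the workers are known, the best rule is a vote weighted by log odds (Nitzan and Paroush 1982). If they are unknown, the available methods include EM, spectral methods (Zhang et al. 2016) and message passing (Karger et al. 2014; Liu et al. 2012).

Karger et al. (2014) posed the budget problem for workers who are drawn from a population, answer at most $r$ tasks, and leave. For a crowd of quality $q$, they reached error $\epsilon$ with a budget of order $\{1/q+1/(rq^2)\}\log(1/\epsilon)$. They also proved worst-case lower bounds of order $(1/q)\log(1/\epsilon)$, for both non-adaptive and adaptive assignment. These lower bounds reveal the reliabilities to the learner, so they do not depend on $r$. Gao et al. (2016) found the exact error exponent when the reliabilities are known or accurately estimable. Ok et al. (2018) proved that belief propagation with the true prior is optimal on a random regular assignment, once the budget exceeds a constant depending on the prior and on $r$. In a dense limit, Schmidt and Zdeborová (2020) used methods of statistical physics to locate crowds for which message passing is suboptimal. Lahouti and Hassibi (2016) gave lower bounds based on channel capacity, and Khetan and Oh (2016) studied adaptivity for tasks of unequal difficulty.

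These results leave open the optimal budget for a given crowd when reliabilities cannot be estimated accurately. The obstacle is a circularity. A worker can only be judged by the answers given on other tasks, and the labels of those tasks are uncertain too. Errors on some tasks therefore reduce the value of the answers on others.

In this paper we solve the problem by measuring the information in one answer as a function of the error rate on the worker's other tasks. The optimal budget is the smallest one for which this information, averaged over error rates below $\delta$, supports error $\delta$ at every level $\delta\ge\epsilon$. The binding level need not be $\epsilon$. In particular, the usual oracle bound, which reveals all labels but one, can have the wrong leading constant.

Several of our tools come from earlier work. The bound for a single task uses exponential tilting at $1/2$, as Zhang and Zhou (2016) did for blockmodels and Paul and Chen (2015) did for weighted sums over layers of unequal quality. Spatial coupling comes from coding theory (Kudekar et al. 2011), and Lemma 6 is a version of the shift argument of Yedla et al. (2014). Asking again when the evidence is weak is the decision feedback of Forney (1968). The new step in the lower bounds is to add noise at level $\delta$, to the answers or to a copy of the labels, and to bound its effect for all assignments at once.

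Section 2 defines the model. Section 3 gives the optimal budgets, and Section 4 compares them with three baselines. Section 5 treats the minimax problem, Section 6 describes the schemes, and Section 7 discusses what remains open.

## 2 Crowdsourcing with a limited workload

There are $n$ tasks with independent uniform labels $z_i\in\{\pm1\}$. Worker $j$ has a reliability $\theta_j\in[-1,1]$, drawn independently from a distribution $F$ that we call the crowd. The worker receives a batch $B_j$ of at most $r$ distinct tasks, returns
$$A_{ij}=z_i\xi_{ij},\qquad i\in B_j,$$
and is not seen again. Given $\theta_j$, the signs $\xi_{ij}$ are independent with mean $\theta_j$. Different workers are independent of each other and of $z$.

A *scheme* chooses the batches and estimates the labels, possibly using randomness. It is *non-adaptive* if all batches are chosen before any answer is seen. It is *adaptive* if each batch, and the decision to stop, may depend on earlier answers. Its *cost* is the expected number of answers divided by $n$. Its *error* is the expected fraction of wrong labels.

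A scheme can permute the tasks at random, and can multiply the answers on each task by a random sign that it removes at the end. Every task then has the same error probability, whatever $z$ is. So the uniform prior loses no generality.

Let $\ell_{\rm non}(\epsilon)$ and $\ell_{\rm ad}(\epsilon)$ be the infimum of the cost over all $n$ and all non-adaptive, respectively adaptive, schemes with error at most $\epsilon$. A scheme can be repeated on disjoint groups of tasks, so these are also the optimal costs as $n\to\infty$. Schemes may depend on $F$ for now. Theorem 3 removes this dependence.

Except in Section 5 we assume that, for some $a<1$,
$$\mu=E\theta>0,\qquad |\theta|\le a\ \text{ almost surely}.\tag{2.1}$$
The first condition distinguishes $z$ from $-z$. We write $b=\log\frac{1+a}{1-a}$. The letters $c$ and $C$ denote positive constants that depend only on $a$. Logarithms are natural, $h$ is the binary entropy function, and $L=\log(1/\epsilon)$.

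## 3 Optimal budgets

### 3.1 Preliminaries

Consider one worker, with reliability $\theta$ and signs $\xi_0,\dots,\xi_{r-1}$. Flip each of $\xi_1,\dots,\xi_{r-1}$ independently with probability $u\in[0,1/2]$. The result is what we see on grading the worker against an answer key with error rate $u$. Let $m_u$ be the posterior mean of $\theta$ given these $r-1$ graded signs. The remaining answer then gives the evidence
$$W_u=\xi_0\log\frac{1+m_u}{1-m_u}$$
in favor of the true label. Define
$$I(u)=-\log E\sqrt{1-m_u^2},\qquad D(u)=E\Big[m_u\log\frac{1+m_u}{1-m_u}\Big].\tag{3.1}$$
Here $2I(u)$ is the Rényi divergence of order $1/2$ between the laws of the observations under the two labels, and $D(u)$ is the Kullback–Leibler divergence. Both are easy to compute, since $m_u$ depends only on the sum of the graded signs.

For $X\in\{I,D\}$, put
$$\bar X(\delta)=\frac1\delta\int_0^\delta X(u)\,du,\qquad \Lambda_X=\max_{\epsilon\le\delta\le1/2}\frac{\log(1/\delta)}{\bar X(\delta)},\qquad \ell_0=\frac1{\bar I(1/2)}.\tag{3.2}$$

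### 3.2 Main results

The first two theorems identify $\Lambda_I$ and $\Lambda_D$ as the optimal budgets. All proofs are in the Appendix.

**Theorem 1.** *Under (2.1), for every $r\ge1$ and $0<\epsilon\le1/4$,*
$$\Lambda_I-C\sqrt{\ell_0\Lambda_I}\ \le\ \ell_{\rm non}(\epsilon)\ \le\ \Lambda_I+(b+2)\ell_0+1.$$

**Theorem 2.** *Under the same conditions, $\ell_{\rm ad}(\epsilon)\ge c\,\ell_0$ and*
$$\Lambda_D-2\sqrt{\ell_0\Lambda_D}\ \le\ \ell_{\rm ad}(\epsilon)\ \le\ \Lambda_D+C\ell_0^{1/3}\Lambda_D^{2/3}.$$

Together with Lemma 1, these bounds show that $\ell_{\rm non}$, $\ell_{\rm ad}$, $\Lambda_I$ and $\Lambda_D$ always agree up to constant factors. They also show that $\ell_0$ is, up to constants, the budget for error $1/4$. Consequently
$$\ell_{\rm non}(\epsilon)=(1+o(1))\Lambda_I,\qquad \ell_{\rm ad}(\epsilon)=(1+o(1))\Lambda_D$$
along every sequence $(F,r,\epsilon)$, with $a$ fixed, for which $\ell_{\rm non}(\epsilon)/\ell_{\rm non}(1/4)\to\infty$. No other relation between the crowd, the workload and the accuracy is needed.

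The next theorem shows that the crowd need not be known.

**Theorem 3.** *Fix $r$.*

*(i) For each positive integer $\ell$ there are non-adaptive schemes, indexed by $n$ and not depending on $F$, with $\limsup$ cost at most $\ell$. Their $\limsup$ error is at most $\epsilon$ whenever (2.1) holds and $\ell\ge\Lambda_I+(b+2)\ell_0$.*

*(ii) For each $\epsilon$ there are adaptive schemes, indexed by $n$ and not depending on $F$, with $\limsup$ error at most $\epsilon$ and $\limsup$ cost at most $\ell_{\rm ad}(\epsilon)$ for every $F$ with $\mu>0$.*

### 3.3 A fixed crowd

For a fixed crowd the formulas simplify as $\epsilon\to0$.

**Corollary 1.** *Fix $F$ satisfying (2.1). As $\epsilon\to0$, uniformly in $r$,*
$$\ell_{\rm non}(\epsilon)\sim L/I(0),\qquad \ell_{\rm ad}(\epsilon)\sim L/D(0).$$

The non-adaptive case with $r$ also fixed is the regime of Ok et al. (2018), and there the statement is close to what their oracle analysis gives. The full formula (3.2) is needed when the crowd is weak compared with the target accuracy.

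### 3.4 A crowd with rare experts

Let $\theta=1/2$ with probability $\pi$ and $\theta=0$ otherwise, so that $q=E\theta^2=\pi/4$. Take $r=1+\lceil128\log(2/\pi)\rceil$.

At $u=1/4$, let $G$ be the event that the graded signs average at least $1/8$. Hoeffding's inequality gives $P(G)\le3\pi/2$ and $E[\theta1_G]\ge\pi/4$. By Cauchy–Schwarz, $Em_{1/4}^2\ge\pi/24$. Lemma 1 then gives $\ell_0\le24/q$, and Theorem 1 gives $\ell_{\rm non}(\epsilon)\le CL/q$.

Thus a workload of order $\log(1/q)$ achieves the budget that Karger et al. (2014) guarantee with a workload of order $1/q$. Their guarantee with $\ell$ answers per task requires $(\ell-1)(r-1)q^2>1$. Here, for fixed $\epsilon$ and $\pi\to0$, we have $\ell rq^2\to0$. We also have $\ell\mu^2\to0$, so the error of majority voting tends to $1/2$. The threshold of Karger et al. is therefore not a limit on non-adaptive schemes with linear running time.

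## 4 Baseline procedures

Three simple procedures suggest candidates for the non-adaptive error exponent per answer. Majority voting has exponent $I(1/2)=-\frac12\log(1-\mu^2)$. An oracle that knows all other labels has exponent $I(0)$. An oracle that knows the reliabilities has exponent $I_\infty=-\log E\sqrt{1-\theta^2}$, the analogue for randomly drawn workers of the exponent of Gao et al. (2016). They satisfy $I(1/2)\le I(0)\le I_\infty$. None of them gives the optimal budget in general.

To see this, choose $\kappa>0$ with $\kappa^2+2\kappa=(5/4)^{r-1}$. Let $\theta=1/2$ with probability $\pi$ and $\theta=\kappa\pi/2$ otherwise. For fixed $r$ and $\pi\to0$, the graded signs $s_k$ become uniform and
$$m_u=\frac\pi2\Big\{\kappa+\prod_{k=1}^{r-1}\Big(1+\frac{(1-2u)s_k}{2}\Big)\Big\}+O(\pi^2).$$
With $I_*=\pi^2(5/4)^{r-1}/8$ it follows that, uniformly in $u$,
$$I(u)=(1+o(1))\,I_*\Big\{1+\big(1-\tfrac45u(1-u)\big)^{r-1}\Big\}.$$
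So $\bar I(\delta)$ is close to $2I_*$ when $r\delta$ is small, and close to $I_*$ when $r\delta$ is large. If $r,L\to\infty$ and $\pi\to0$ fast enough, Theorem 1 gives
$$\ell_{\rm non}(\epsilon)\sim\frac1{I_*}\min\big\{L,\ \max(\log r,\ L/2)\big\}.$$

At $\epsilon=1/r$, every non-adaptive scheme needs twice the budget $L/I(0)$ of the label oracle. Going from error $1/r$ to error $1/r^2$ is then free to first order. Beyond that point, majority voting needs twice the optimal budget.

## 5 Minimax budgets

Karger et al. (2014) measure a crowd by its quality $q=E\theta^2$. Let $\mathcal F_q$ be the set of all distributions on $[-1,1]$ with $E\theta>0$ and $E\theta^2=q$. Perfect workers are allowed here. For $r\ge2$, define $q_r$ by
$$\frac1{q_r}=\frac1q+\frac{1-q}{(r-1)q^2}.$$

**Theorem 4.** *As $q\to0$ and $\epsilon\to0$, at any relative rate and uniformly in $r\ge2$,*
$$\sup_{F\in\mathcal F_q}\ell_{\rm non}(\epsilon)=(2+o(1))\frac{\log(1/\epsilon)}{q_r},\qquad \sup_{F\in\mathcal F_q}\ell_{\rm ad}(\epsilon)=\Big(\frac12+o(1)\Big)\frac{\log(1/\epsilon)}{q_r}.$$
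*The upper bounds do not require $q\to0$.*

The first term of $1/q_r$ is present even when reliabilities are known. The second is the price of learning them, and adaptive schemes must pay it as well. Adaptivity saves a factor of four at every workload.

## 6 Estimation using spatial coupling

The non-adaptive and adaptive schemes have the same structure. Each is specified by a profile $X$ and a non-increasing function $\lambda$:
$$\begin{aligned}&\text{non-adaptive:}&&X=I,&&\lambda(u)=\log(2/u)+b;\\&\text{adaptive:}&&X=D,&&\lambda(u)=\tau(u)+\tau(u)^{2/3},\quad\tau(u)=\log(4/u).\end{aligned}$$

**Assignment.** Fix an integer $\ell$, a large multiple $w$ of $\ell$, and $T=w^3$. Arrange the tasks in blocks $t=2-w,\dots,T+w-1$ of $N$ tasks each. The blocks outside $\{1,\dots,T\}$ are *seeds*. Each seed task is labeled by a majority vote of $w$ extra workers, who answer only that task.

Every task has $\ell$ slots. Split $\{0,\dots,w-1\}$ into $\ell$ consecutive intervals of equal length. The $k$th slot of a task in block $t$ is sent to station $t+s$, where $s$ is drawn independently and uniformly from the $k$th interval.

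At each station the slots are shuffled and cut into batches of size $r$. Each batch goes to a new worker. A batch that is incomplete or repeats a task is discarded. The cost so far is at most $\ell+2/w$.

**Schedule.** Let $\gamma$ be the power of two in $(1/(2w),1/w]$. Block $t$ has an error level $u_t$. At all times $u_t=\gamma$ for $t\le0$ and $u_t=u_T$ for $t>T$. Initially $u_1=\dots=u_T=1/2$. Put
$$v_t=\frac1w\sum_{s=0}^{w-1}u_{t-s},\qquad x_t=\frac\ell w\sum_{s=0}^{w-1}X(v_{t+s}).\tag{6.1}$$
A block $t\in\{1,\dots,T\}$ is *ready* if $u_{t-1}<u_t$ and $x_t\ge\lambda(u_t)$. While some block is ready, we *promote* the first such block by halving $u_t$.

The schedule does not depend on the data. It keeps $u_t$ non-decreasing in $t$ and ends after at most $T\log_2(1/\gamma)$ promotions.

**Messages.** Each slot carries a guess of its task's label. Seed slots use the majority label, and all other slots start with fair coins. When block $t$ is promoted, each task $i$ in it is updated as follows.

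1. Each worker $j$ of task $i$ is graded against the guesses on its other $r-1$ slots. If $j$ is at station $t'$, compute $m=m_{v_{t'}}$ from these graded signs. The vote of $j$ is $A_{ij}\log\frac{1+m}{1-m}$.
2. Let $S_{i\to j}$ be the sum of the votes on $i$ other than that of $j$. The new guess on the slot $(i,j)$ is the sign of $S_{i\to j}$, with ties broken at random.
3. In the adaptive scheme only, if $|S_{i\to j}|<\tau(u_t)$, replace this guess by a *backup label* of $i$. The backup label has error $u_t/4$ and is bought from new workers by the non-adaptive scheme.
4. Flip each new guess independently, with the probability that makes its error exactly $u_t/2$.

Seed guesses are likewise flipped so that their error equals the current level of their block. All flip probabilities are computed on the limiting tree described in the Appendix. The final estimate of a task is the guess on its first slot.

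For fixed $F$, $r$ and $\epsilon$, one finite instance is repeated over groups of tasks. The running time is therefore linear in $n$.

## 7 Discussions

We have determined the optimal crowdsourcing budget with and without adaptivity. It depends on how quickly the value of an answer falls as errors enter the key used to grade the worker. The two settings differ only in the divergence that measures this value.

Three limitations remain. When the budget is of the same order as $\ell_0$, we determine it only up to constants. Our schemes may need very many tasks, and we have not tried to reduce that number, although the lower bounds hold for every $n$. Finally, the proofs use the symmetry of the one-coin model, so general confusion matrices are not covered.

## APPENDIX

### Properties of the profiles

**Lemma 1.** *$I(u)$ and $D(u)$ are non-increasing in $u$ and non-decreasing in $r$. Under (2.1), $|W_u|\le b$ and*
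$$Ee^{-W_u/2}=e^{-I(u)},\qquad Ee^{-W_u}=1,\qquad EW_u=D(u),\qquad EW_u^2\le\frac baD(u),$$
$$Em_u^2\le2I(u)\le D(u),\qquad 2Em_u^2\le D(u)\le\frac baEm_u^2\le b.$$
*Consequently $1/\bar X(\delta)\le\ell_0$ and $c\ell_0\le\Lambda_X\le L\ell_0$ for $X\in\{I,D\}$. Also $\ell_0\ge c$ and $2\Lambda_D\le\Lambda_I\le C\Lambda_D$.*

*Proof.* Adding flips or removing signs replaces the posterior mean by a conditional expectation of it. The function $\sqrt{1-m^2}$ is concave, and $m\log\frac{1+m}{1-m}$ is convex. Monotonicity follows from Jensen's inequality.

Given the graded signs, $\xi_0$ has mean $m_u$. This gives the three identities. Jensen's inequality gives $e^{-I(u)}\le(1-Em_u^2)^{1/2}$ and $e^{-I(u)}\ge e^{-D(u)/2}$. The other bounds hold because $2\le m^{-1}\log\frac{1+m}{1-m}\le b/a$ for $0<|m|\le a$. The consequences follow from (3.2), since $\bar X$ is non-increasing. ∎

### Proofs of the lower bounds

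Lemmas 2–5 do not use the bound $|\theta|\le a$. They only need $F$ to give positive mass to $(-1,1)$, so that $|m_u|<1$.

Let $H_s(u)$ be the entropy of $s$ signs of one worker after independent flips with probability $u$.

**Lemma 2.** *For $s\le r$ and $\delta\le1/2$, we have $H_s(\delta)-H_s(0)\le s\int_0^\delta D(u)\,du$.*

*Proof.* Give each coordinate its own flip probability $u_1,\dots,u_s$. Let $m$ be the posterior mean of $\theta$ given the flipped signs other than the first. By the chain rule, the part of the entropy that depends on $u_1$ is $Eh\big(\{1-(1-2u_1)m\}/2\big)$. When all flip probabilities equal $u$, its derivative in $u_1$ is
$$E\Big[m\log\frac{1+(1-2u)m}{1-(1-2u)m}\Big]\le E\Big[m\log\frac{1+m}{1-m}\Big]\le D(u).$$
The last step uses monotonicity in the workload. Sum over the $s$ coordinates and integrate. ∎

For a non-adaptive scheme, let $A^\delta$ be the answers after each has been multiplied by an independent sign $\zeta_{ij}$ with $P(\zeta_{ij}=-1)=\delta$. Let $p_i$ be the Bayes error for $z_i$ given the assignment, $A^\delta$ and all other labels.

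**Lemma 3.** *If the cost is $\ell$, then for $0\le\delta\le1/2$,*
$$\frac1n\sum_ip_i\ge\frac12\exp\Big\{-\ell I(\delta)-\sqrt{2\ell(e^{I(\delta)}-1)}\Big\}.$$

*Proof.* Fix the assignment, and suppose task $i$ has $k$ workers. Reveal the signs $\zeta_{ij}$ on task $i$. Also supply extra graded signs, so that each of these workers has $r-1$ of them. Neither change increases the Bayes error.

We now observe $k$ independent copies of the experiment of Section 3.1 with $u=\delta$. Let $P_\pm$ be the laws under the two labels, and let $S=\log(P_+/P_-)$. The measure $Q=e^{kI(\delta)}\sqrt{P_+P_-}$ is a product probability measure, and the Bayes error equals
$$\tfrac12\sum\min(P_+,P_-)=\tfrac12e^{-kI(\delta)}E_Qe^{-|S|/2}.$$

Under $Q$, the variable $S$ is a sum of $k$ independent symmetric terms $Y$ with $E_Q\cosh(Y/2)=e^{I(\delta)}$. Hence $E_QS^2\le8k(e^{I(\delta)}-1)$. Jensen's inequality gives the stated bound with $k$ in place of $\ell$. This bound is convex in $k$, so we may average over tasks and assignments. ∎

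The next lemma transfers this bound from the noisy answers to the original ones.

**Lemma 4.** *A non-adaptive scheme with cost $\ell$ and error at most $\epsilon\le1/2$ satisfies*
$$h(\epsilon)+\ell\int_0^\delta D(u)\,du\ge\frac1n\sum_ip_i.$$

*Proof.* All entropies are conditional on the assignment. We have
$$H(z\mid A)=H(z)+E\sum_jH_{|B_j|}(0)-H(A),$$
$$H(z\mid A^\delta)=H(z)+E\sum_jH_{|B_j|}(\delta)-H(A^\delta).$$
Also $H(A^\delta)\ge H(A^\delta\mid\zeta)=H(A)$. Lemma 2 therefore gives
$$H(z\mid A^\delta)\le H(z\mid A)+n\ell\int_0^\delta D(u)\,du.$$
By Fano's inequality and concavity, $H(z\mid A)\le nh(\epsilon)$. Since $h(p)\ge\min(p,1-p)$, we also have $H(z\mid A^\delta)\ge\sum_iH(z_i\mid A^\delta,z_{-i})\ge\sum_ip_i$. ∎

For adaptive schemes we add the noise to a copy of the labels.

**Lemma 5.** *An adaptive scheme with cost $\ell$ and error at most $\epsilon$ satisfies, for $\epsilon\le\delta\le1/2$ and $y=\log(1/\delta)$,*
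$$\ell\int_0^\delta D(u)\,du\ge h(\delta)-h(\epsilon),\tag{A.1}$$
$$\ell\,\bar D(\delta)\ge y-2\sqrt y.\tag{A.2}$$

*Proof.* Let $\tilde z_i=z_i\zeta_i$, where the $\zeta_i$ are independent signs with $P(\zeta_i=-1)=\delta$. The scheme does not see $\tilde z$. Let $\mathcal T_j$ consist of the scheme's internal randomness and the answers of its first $j$ workers. Batches are taken to be empty after the scheme stops. By Fano's inequality,
$$H(z\mid\tilde z)-H(z\mid\tilde z,\mathcal T_\infty)\ge n\{h(\delta)-h(\epsilon)\}.$$
Write $A_j$ for the answers of worker $j$. By the chain rule, the left side equals
$$\sum_j\big\{H(A_j\mid\mathcal T_{j-1},\tilde z)-H(A_j\mid\mathcal T_{j-1},\tilde z,z)\big\}.$$

The second entropy is $EH_{|B_j|}(0)$. In the first, multiply each answer by $\tilde z_i$ and then drop $\tilde z$ from the conditioning. This bounds it by
$$H\big((\xi_{ij}\zeta_i)_{i\in B_j}\mid\mathcal T_{j-1}\big)=EH_{|B_j|}(\delta).$$
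The equality holds because $\mathcal T_{j-1}$ determines $B_j$ and is independent of $\zeta$ and of the new worker. Lemma 2 now gives (A.1).

Inequality (A.2) is trivial for $y<1$. For $y\ge1$, apply (A.1) at $\delta'=y\delta\in[\delta,1/e]$. We have $\bar D(\delta')\le\bar D(\delta)$ and $h(\delta')\ge\delta'(y-\log y)$. Also $h(\epsilon)\le\delta(y+1)\le2\delta'$. Hence $\ell\bar D(\delta)\ge y-\log y-2\ge y-2\sqrt y$. ∎

#### Lower bound in Theorem 1

Let $\delta$ attain the maximum in $\Lambda_I$, and put $y=\log(1/\delta)$. Then $y\ge\log2$ and $y=\Lambda_I\bar I(\delta)\ge\Lambda_I/\ell_0$.

It suffices to consider a scheme with error at most $\epsilon$ and cost $\ell\le\Lambda_I$. By Lemma 1,
$$\ell I(\delta)\le\ell\bar I(\delta)=\frac{y\ell}{\Lambda_I},\qquad \ell(e^{I(\delta)}-1)\le Cy,\qquad h(\epsilon)+\ell\int_0^\delta D(u)\,du\le Cye^{-y}.$$
Lemmas 3 and 4 give $Cye^{-y}\ge\exp(-y\ell/\Lambda_I-C\sqrt y)$. Taking logarithms,
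$$\ell/\Lambda_I\ge1-C/\sqrt y\ge1-C\sqrt{\ell_0/\Lambda_I}.\qquad∎$$

#### Lower bounds in Theorem 2

Apply (A.2) at the maximizer in $\Lambda_D$, where again $y\ge\Lambda_D/\ell_0$. This gives $\ell\ge\Lambda_D-2\sqrt{\ell_0\Lambda_D}$. Inequality (A.1) at $\delta=1/2$, with $\epsilon\le1/4$ and $D\le CI$, gives $\ell\ge c\ell_0$. ∎

### Proofs of the upper bounds

We first show that the schedule does not stop too early.

**Lemma 6.** *Suppose that*
$$\ell\bar X(\delta)\ge\frac1\delta\int_0^\delta\lambda(u)\,du+\frac14\qquad\text{for all }\delta\in[\epsilon,1/2],\tag{A.3}$$
*and that $w>8\ell X(0)/\epsilon$. Then $u_t<\epsilon$ for all $t$ when the schedule ends.*

*Proof.* Consider the final levels and put $\delta=u_T$, which is the largest of them. No block is ready, so $x_t<\lambda(u_t)$ whenever $u_t>u_{t-1}$. Since $\lambda$ is positive and non-increasing,
$$\sum_{t\in\mathbb Z}(u_t-u_{t-1})x_t\le\int_0^\delta\lambda(u)\,du.$$
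By (6.1) and a change in the order of summation, the left side equals $\ell\sum_t(v_t-v_{t-1})X(v_t)$.

The sequence $v_t$ rises from $\gamma$ to $\delta$ in steps of at most $1/w$. Since $X$ is non-negative and non-increasing, the Riemann sum $\sum_t(v_t-v_{t-1})X(v_t)$ is at least $\int_\gamma^\delta X-X(0)/w$. As $\gamma\le1/w$, we obtain
$$\ell\int_0^\delta X(u)\,du\le\int_0^\delta\lambda(u)\,du+\frac{2\ell X(0)}w.$$
If $\delta\ge\epsilon$, this contradicts (A.3). ∎

Next we show that the guesses follow the schedule. Take $w$ so large that $e^{-w\mu^2/2}\le\gamma$. By Hoeffding's inequality, the majority labels of the seeds then have error at most $\gamma$.

Fix $w$ and let $N\to\infty$. The number of promotions does not depend on $N$. So the guesses and backup requests of a task depend only on a neighborhood of bounded depth, in which seed tasks are leaves. Each station in $\{1,\dots,T+w-1\}$ receives $(1+o_P(1))N\ell/w$ slots from each of its $w$ blocks, and exploring the neighborhood draws only boundedly many slots.

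The neighborhood therefore converges in total variation to a random tree. In this tree, the slots of a task choose their stations independently. The other $r-1$ slots of a worker at station $t'$ come from independent uniform blocks in $\{t'-w+1,\dots,t'\}$, and they carry independent subtrees.

For now, treat the backup labels as drawn in advance, one for each task and promotion, with errors independent of everything else.

**Lemma 7.** *On the tree, a guess computed at a promotion from level $u$ has error at most $u/2$ before step 4. In the adaptive scheme, a task requests a backup at this promotion with probability at most $C\exp\{-c\,\tau(u)^{1/3}\}$.*

*Proof.* We use induction on the promotions, so every current guess has error exactly equal to the level of its block.

Consider a worker of task $i$ at station $t'$. The guesses on its other slots are computed from disjoint subtrees that do not contain this worker. Averaging over the blocks of those slots, their errors are independent, each with probability $v_{t'}$. They are also independent of the worker's own signs. Hence, given $t'$, the vote multiplied by $z_i$ has the law of $W_{v_{t'}}$. These $\ell$ signed votes are independent.

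*Non-adaptive scheme.* Let $Y_k$ be the signed vote on slot $k$, and put $e_k=-\log Ee^{-Y_k/2}\in[0,I(0)]$. Then $e_k$ is at least the minimum of $I(v_{t+s})$ over the $k$th interval. Since $I(v_{t+s})$ is non-increasing in $s$, this minimum is at least the average over the next interval. Thus $\sum_ke_k\ge x_t-I(0)$.

Omitting one slot loses at most another $I(0)$, and $2I(0)\le b$. Markov's inequality gives
$$P(z_iS_{i\to j}\le0)\le e^{-x_t+b}\le u/2.$$

*Adaptive scheme.* Write $\tau=\tau(u)$. Since $Ee^{-Y_k}=1$, we have $P(z_iS_{i\to j}\le-\tau)\le e^{-\tau}=u/4$. The backup label adds at most $u/4$ to the error.

A backup is requested only if the full sum $Y=\sum_kY_k$ is below $\tau+b$. By Lemma 1, $Y$ has mean $x_t\ge\tau+\tau^{2/3}$ and variance at most $(b/a)x_t$, and its terms are bounded by $b$. If $\tau^{2/3}\ge2b$, Bernstein's inequality gives
$$P(Y<\tau+b)\le\exp\{-c(x_t-\tau)^2/x_t\}\le\exp(-c\tau^{1/3}/2).$$
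The remaining values of $\tau$ are covered by the constant $C$. ∎

#### Upper bound in Theorem 1

Here $\delta^{-1}\int_0^\delta\lambda=\log(1/\delta)+1+\log2+b$. Any integer $\ell\ge\Lambda_I+(b+2)\ell_0$ satisfies $\ell\bar I(\delta)\ge\log(1/\delta)+b+2$ on $[\epsilon,1/2]$. Hence (A.3) holds.

By Lemmas 6 and 7, the error on the tree is less than $\epsilon$ for large $w$. The same is then true of the scheme for large $N$. Its cost is at most $\ell+2/w$, and $w$ can be arbitrarily large. ∎

#### Upper bound in Theorem 2

Put $y=\log(1/\delta)\ge\log2$. By concavity,
$$\frac1\delta\int_0^\delta\lambda(u)\,du+1\le y+4+(y+3)^{2/3}\le y+9y^{2/3}.$$
For $\delta\in[\epsilon,1/2]$ we have $y/\bar D(\delta)\le\Lambda_D$ and $1/\bar D(\delta)\le\ell_0$. Thus (A.3) holds with
$$\ell=\big\lceil\Lambda_D+9\ell_0^{1/3}\Lambda_D^{2/3}\big\rceil.$$
By Lemmas 6 and 7, the error is below $\epsilon$ for large $w$ and $N$.

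It remains to supply independent backup labels and to pay for them. Run $R$ copies of the scheme in parallel. At a promotion from level $u$, and separately for each task position, collect the copies that request a backup at that position. Divide these tasks into groups, and label each group by a non-adaptive scheme with error at most $u/4$, symmetrized as in Section 2. Label the boundedly many leftover tasks by majority voting. Add flips so that every backup label has error exactly $u/4$.

Different tasks of one copy lie in different groups, and different groups use different workers. Given the labels and the past, the backup errors within a copy are therefore independent with probability $u/4$. So each copy has the law assumed in Lemma 7.

By Theorem 1 and Lemma 1, a backup label costs at most $C\ell_0\tau(u)$. The cost of the leftover tasks is negligible as $R\to\infty$. Each block is promoted at most once from each level $2^{-k}$. As $R\to\infty$ and then $N\to\infty$, the expected backup cost per task is therefore at most
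$$C\ell_0\sum_{k\ge1}\tau(2^{-k})\exp\{-c\,\tau(2^{-k})^{1/3}\}\le C\ell_0.$$
Hence $\ell_{\rm ad}(\epsilon)\le\ell+C\ell_0$. The theorem follows because $c\le\ell_0\le C\Lambda_D$. ∎

### Proof of Theorem 3

The behavior of a scheme depends on $F$ only through the law $\nu$ of the $r$ signs of one worker. Set aside $r$ tasks and label each by a majority vote of $\lceil\sqrt n\rceil$ workers. Give the same tasks, as a batch, to $\lceil\sqrt n\rceil$ further workers. Let $\hat\nu$ be the empirical law of their graded answers. This step is non-adaptive and has cost $o(1)$.

The total variation distance $\Delta$ between $\hat\nu$ and $\nu$ satisfies $E\Delta=O(n^{-1/4})$ for each fixed $F$. For a scheme with at most $M$ workers, replacing $\nu$ by $\hat\nu$ changes the error by at most $M\Delta$ and the cost by at most $rM^2\Delta$. Both changes vanish in expectation if $M\le n^{1/10}$. Below, a scheme with at most $n^{1/10}$ tasks and workers is repeated over groups of tasks, and the $o(n)$ leftover labels are guessed.

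(i) The assignment of Section 6 does not depend on $F$, and neither does the bound on the number of promotions. We can therefore choose $N=N(w)$, independently of $F$, so that the tree approximation has error at most $1/w$. Let $w\to\infty$ slowly enough to respect the size bound.

On each copy, use the Bayes rule computed under $\hat\nu$. Its error exceeds the true Bayes error by at most $2M\Delta$. By the proof of Theorem 1, the true Bayes error is at most $\epsilon+1/w$ for large $w$.

(ii) List the countably many schemes that use a bounded number of workers and rational probabilities. For each $F$ and $\eta>0$, some listed scheme $\sigma$ has error strictly below $\epsilon$ and cost at most $\ell_{\rm ad}(\epsilon)+\eta$. To obtain it, repeat a nearly optimal scheme and add a small fraction of tasks labeled more accurately by majority voting. Then truncate the number of workers and round the probabilities.

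Consider the first $k_n$ listed schemes, where $k_n\to\infty$ slowly enough to respect the size bound. Among those whose error under $\hat\nu$ is below $\epsilon$, run the one that is cheapest under $\hat\nu$. If there is none, guess. The scheme $\sigma$ qualifies except with probability $O(n^{-1/4})$, and the cost never exceeds $rn^{1/10}+o(1)$. So the error is at most $\epsilon+o(1)$ and the cost is at most $\ell_{\rm ad}(\epsilon)+\eta+o(1)$. ∎

### Proof of Corollary 1

For every $u\in(0,1/4]$,
$$L/X(0)\le\Lambda_X\le\max\{L/X(u),\ \ell_0\log(1/u)\}.$$
Lemma 1 gives $\mu^2/2\le X\le b$ and $\ell_0\le2/\mu^2$. By Theorems 1 and 2, it suffices to show that $X(u)\to X(0)$ as $u\to0$, uniformly in $r$.

For each $r$, this holds by continuity. Let $X_\infty$ be (3.1) with $\theta$ in place of $m_u$. Then $X(1/4)\le X(u)\le X(0)\le X_\infty$. As $r\to\infty$ we have $m_{1/4}\to\theta$ in mean square, so $X(1/4)\to X_\infty$. This gives the uniformity. ∎

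### Proof of Theorem 4

Put $k=r-1$, so that $q_r=kq^2/\{1+(k-1)q\}$ and $q^2\le q_r\le q$.

#### Upper bound

Let $S$ be the sum of the $k$ graded signs, and let $\rho=1-2u$. By Cauchy–Schwarz,
$$Em_u^2\ge\frac{(E\theta S)^2}{ES^2}=\frac{k\rho^2q^2}{1+(k-1)\rho^2q}\ge\rho^2q_r.$$
For $\delta\le1/2$ we have $\delta^{-1}\int_0^\delta(1-2u)^2du\ge1/(1+4\delta)$ and $4\delta\log(1/\delta)\le2$. Lemma 1 therefore gives, for a crowd satisfying (2.1),
$$\Lambda_I\le\frac{2(L+2)}{q_r},\qquad\Lambda_D\le\frac{L+2}{2q_r},\qquad\ell_0\le\frac6{q_r}.$$

For a general $F\in\mathcal F_q$, flip every answer with probability $(1-a)/2$. This replaces $\theta$ by $a\theta$, so (2.1) holds, and it replaces $q_r$ by at least $a^4q_r$. Apply Theorems 1 and 2, let $\epsilon\to0$, and then let $a\to1$.

#### Lower bound

Let $(1+\theta)/2$ have the Beta$(\alpha,\alpha)$ distribution with $2\alpha+1=1/q$. Then $E\theta^2=q$ and $E\theta^4\le3q^2$. At $u=0$ the posterior mean is $m_0=S/(k+2\alpha)$, so $Em_0^2=q_r$. Moreover,
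$$ES^4=3k^2-2k+k(k-1)(6k-8)q+k(k-1)(k-2)(k-3)E\theta^4\le3(ES^2)^2.$$
Hence $Em_0^4\le3q_r^2$. Since $\theta^2$ has the Beta$(1/2,\alpha)$ distribution, Jensen's inequality gives
$$E\frac{m_0^6}{1-m_0^2}\le E\frac{\theta^6}{1-\theta^2}=O(q^3).$$

We now use the elementary inequalities
$$1-\sqrt{1-m^2}\le\frac{m^2+m^4}2,\qquad m\log\frac{1+m}{1-m}\le2m^2+m^4+\frac{m^6}{1-m^2}.$$
They give, uniformly in $r$,
$$I(0)\le(1+O(q))\,q_r/2,\qquad D(0)\le(1+O(q))\,2q_r.$$

This crowd has mean zero. Mixing it with a small point mass at $\sqrt q$ gives a member of $\mathcal F_q$. By continuity, both bounds still hold if the mass is small enough.

For this crowd, Lemma 3 with $\delta=0$ gives $\ell_{\rm non}(\epsilon)\ge(1-o(1))L/I(0)$. Inequality (A.2) with $\delta=\epsilon$ gives $\ell_{\rm ad}(\epsilon)\ge(L-2\sqrt L)/D(0)$. ∎
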